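\documentclass[10pt,a4paper,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\nrank}{\operatorname{nrank}}
\newcommand{\finish}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{\Large\bf Structure Identifiability of an NDS with LFT Parametrized Subsystems: A Proof by Dimension Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou proved that the interconnections of a well-posed linear time invariant networked dynamic system (NDS) with known subsystems are identifiable under two conditions on each subsystem. The transfer function matrix (TFM) from its internal inputs to its external outputs must have full normal column rank, and the TFM from its external inputs to its internal outputs must have full normal row rank. A short proof of this theorem is given here, for continuous and discrete time and for every initial state. It subtracts the subsystem equations of two networks at one real value of the transform variable and compares two dimensions. The TFM of the whole network is never formed, and neither a loop inverse nor a canonical form is needed. Under the same conditions, the proof shows that any two interconnections are separated by the zero input or by a unit step on one input channel. With two weaker rank hypotheses, the argument also gives a necessary and sufficient condition that contains two further criteria of Zhou.
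\end{abstract}

\section{Introduction}

A networked dynamic system (NDS) is often assembled from components whose dynamics are understood, while the links among them are unknown or may have changed. Before estimating these links, one needs to know whether the external signals determine them at all. This property is called structure identifiability, or topology identifiability.

The question has been studied for two kinds of models. In the first, nodes are signals and edges are transfer functions \cite{wvd,lh}. In the second, which is used here, nodes are subsystems and a constant matrix connects them. For subsystems coupled through their outputs, van Waarde, Tesi and Camlibel \cite{vtc} give conditions in terms of constant kernels of transfer function matrices (TFM). Zhou \cite{zhou} treats subsystems with separate internal and external channels, whose system matrices depend on physical parameters through a linear fractional transformation (LFT). The main result there, Theorem~2, guarantees identifiability when one TFM of each subsystem is of full normal column rank (FNCR) and another is of full normal row rank (FNRR). Later papers admit descriptor subsystems and relax the rank conditions \cite{zy,zmlh}, or use finitely many frequency samples \cite{zfreq}.

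The proof in \cite{zhou} first reduces identifiability to a statement about the TFM of the whole NDS, a reduction that goes back to Grewal and Glover \cite{gg}. It then factors the difference of two such TFMs and cancels the outer factors. The proofs in \cite{vtc} follow the same plan, and \cite{zy,zfreq} start from the same reduction.

In this paper, Zhou's theorem is proved from the subsystem equations alone. If two networks have the same external output, the column rank condition forces their internal signals to agree. The internal output is then confined to the subspace on which the two interconnections coincide. The row rank condition shows that no proper subspace can contain all these internal outputs. The theorem belongs to \cite{zhou}; our contribution is the proof and two consequences of its method, stated in Section~III.

Some of the ingredients are familiar. Recovering an input from an output is left invertibility in the sense of Sain and Massey \cite{sm}. Asking that a regressor fill its whole space is the usual excitation argument of system identification \cite{ljung}. Constant inputs are used for network identification by Sharf and Zelazo \cite{sz}, through steady states, and a single frequency is used by Legat and Hendrickx \cite{lh}. No result of these papers, or of \cite{zhou}, is assumed in our proofs.

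Section~II describes the model and transforms its equations. Section~III contains the proof, a comparison with the earlier one, and an extension. Section~IV gives an example that limits the extension, and Section~V concludes. The extension is proved in the appendix.

We write $\nul$ and $\range$ for the null space and the column space of a matrix, $\col\{\cdot\}$ for vertical stacking, $\diag\{\cdot\}$ for a block diagonal matrix, and $e_j$ for the $j$-th standard basis vector. The normal rank of a rational matrix, written $\nrank$, is its largest rank over the points where it is defined. FNCR and FNRR mean that this rank equals the number of columns and of rows, respectively.

\section{Problem Description and Some Preliminaries}

The model is that of \cite{zhou}. There are $N$ subsystems, and the $i$-th has state $x(t,i)$, external input and output $u(t,i)$ and $y(t,i)$, and internal input and output $v(t,i)$ and $z(t,i)$. Stacking these vectors over $i$ gives
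\begin{equation}
\begin{bmatrix}\delta x\\ z\\ y\end{bmatrix}
=
\begin{bmatrix}
A_{xx}&A_{xv}&B_x\\
A_{zx}&A_{zv}&B_z\\
C_x&C_v&D_u
\end{bmatrix}
\begin{bmatrix}x\\ v\\ u\end{bmatrix},
\qquad v=\Phi z .
\label{eq:model}
\end{equation}
Here $\delta$ is the time derivative or the forward shift. Each of the nine real blocks is block diagonal, with one diagonal block per subsystem. The real matrix $\Phi$ is the subsystem connection matrix (SCM), and the resulting NDS is denoted by $\Sigma(\Phi)$.

The system matrix of subsystem $i$ has the LFT form
\[
M^{[0]}(i)+H(i)P(i)\,[I-G(i)P(i)]^{-1}F(i),
\]
in which $P(i)$ holds its physical parameters. All these matrices are fixed, and only $\Phi$ is unknown. The assumptions are those of \cite{zhou}.

\renewcommand{\labelenumi}{A.\arabic{enumi})}
\begin{enumerate}
\item The vectors $u(t,i)$, $v(t,i)$, $x(t,i)$, $y(t,i)$, $z(t,i)$ have dimensions $m_{ui}$, $m_{vi}$, $m_{xi}$, $m_{yi}$, $m_{zi}$. Their sums over $i$ are written $m_u$, $m_v$, and so on.
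\item Each matrix $I-G(i)P(i)$ is invertible.
\item The matrix $I-\Phi A_{zv}$ is invertible.
\end{enumerate}

Assumption A.2) ensures that the matrices in (\ref{eq:model}) are defined, and the LFT plays no other role. An SCM satisfying A.3) is called well-posed.

\begin{definition}
The structure of the NDS is identifiable if, for every initial state $x(0)$ and all well-posed SCMs $\Phi_1\neq\Phi_2$, some external input makes the external outputs of $\Sigma(\Phi_1)$ and $\Sigma(\Phi_2)$ differ when both start from $x(0)$.
\label{def:id}
\end{definition}

With $R=(\lambda I-A_{xx})^{-1}$, define
\[
\begin{bmatrix}G_{yv}&G_{yu}\\ G_{zv}&G_{zu}\end{bmatrix}
=
\begin{bmatrix}C_v&D_u\\ A_{zv}&B_z\end{bmatrix}
+
\begin{bmatrix}C_x\\ A_{zx}\end{bmatrix}
R
\begin{bmatrix}A_{xv}&B_x\end{bmatrix}.
\]
These four TFMs are block diagonal. Their diagonal blocks $G_{yv}(\lambda,i)$, etc., are the TFMs of the subsystems. A rational matrix attains its normal rank at all large real $\lambda$, because a minor that is not identically zero has finitely many zeros and poles.

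We use constant inputs $u(t)=c$, $t\geq0$, together with the Laplace or ${\cal Z}$ transform
\[
\hat f=\int_0^\infty e^{-\lambda t}f(t)\,dt
\qquad\text{or}\qquad
\hat f=\sum_{t=0}^\infty\lambda^{-t-1}f(t).
\]
By A.3), $v$ is a linear function of $x$ and $u$. Hence $\col\{x,u\}$ obeys a homogeneous linear equation with constant coefficients. All transforms therefore converge once $\lambda$ exceeds a bound that is independent of $x(0)$ and $c$. Moreover, $\hat u$ equals $c/\lambda$ or $c/(\lambda-1)$, so it is a fixed nonzero multiple of $c$.

In both time domains, $\delta x$ has the transform $\lambda\hat x-x(0)$. The first row of (\ref{eq:model}) thus gives $\hat x=R\,[x(0)+A_{xv}\hat v+B_x\hat u]$ for large real $\lambda$, and the other two rows become
\begin{align}
\hat y&=G_{yv}\hat v+G_{yu}\hat u+a, \label{eq:y}\\
\hat z&=G_{zv}\hat v+G_{zu}\hat u+b, \label{eq:z}
\end{align}
where $a=C_xRx(0)$ and $b=A_{zx}Rx(0)$. Neither $a$ nor $b$ depends on $\Phi$ or $c$.

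\section{NDS Structure Identifiability}

The first assertion below is Theorem~2 of \cite{zhou}. The second comes from the same proof.

\begin{theorem}
Let A.1) and A.2) hold. Suppose that, for every $i$, $G_{yv}(\lambda,i)$ is of FNCR and $G_{zu}(\lambda,i)$ is of FNRR. Then the structure of the NDS is identifiable. More precisely, for every $x(0)$ and all well-posed $\Phi_1\neq\Phi_2$, one of the constant inputs $0,e_1,\dots,e_{m_u}$ makes the external outputs differ.
\label{thm:main}
\end{theorem}

\noindent{\bf Proof:} Fix a real $\lambda$ so large that (\ref{eq:y}) and (\ref{eq:z}) hold for both networks, $G_{yv}$ is injective, and $G_{zu}$ is surjective. Since $\Phi_1\neq\Phi_2$, the space $K=\nul(\Phi_1-\Phi_2)$ has dimension less than $m_z$. So does its linear image
\[
S=(I-G_{zv}\Phi_1)K .
\]

Suppose that a constant input $c$ gives equal external outputs, and mark the signals of $\Sigma(\Phi_k)$ by the subscript $k$. Subtracting the two copies of (\ref{eq:y}) gives $G_{yv}(\hat v_1-\hat v_2)=0$, so $\hat v_1=\hat v_2$. Then (\ref{eq:z}) gives $\hat z_1=\hat z_2$. As $\hat v_k=\Phi_k\hat z_k$, it follows that $\hat z_1\in K$. Hence, by (\ref{eq:z}),
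\[
G_{zu}\hat u+b=(I-G_{zv}\Phi_1)\hat z_1\in S .
\]

But $c\mapsto G_{zu}\hat u+b$ is an affine map onto $\R^{m_z}$, and $S\neq\R^{m_z}$. The inputs $c$ that give equal outputs therefore lie in a proper affine subspace of $\R^{m_u}$. Such a subspace cannot contain all of $0,e_1,\dots,e_{m_u}$. \finish

\medskip
No stability is required, since the transforms are evaluated at a large $\lambda$. The $m_u+1$ test inputs are the same for every pair of SCMs and every initial state.

For comparison, the shortest earlier argument known to us is that of \cite{zhou}, after two routine shortcuts. It has four steps.
\begin{itemize}
\item Prove that $I-G_{zv}\Phi$ is invertible as a rational matrix. The determinant calculation of \cite{zhou} can be replaced by a limit as $\lambda\to\infty$, as in \cite{vtc}.
\item Solve the loop to obtain the TFM
\[
H(\Phi)=G_{yu}+G_{yv}\Phi(I-G_{zv}\Phi)^{-1}G_{zu},
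\]
and pass from Definition~\ref{def:id} to the injectivity of $\Phi\mapsto H(\Phi)$, accounting for the initial state.
\item Derive that $H(\Phi_1)-H(\Phi_2)$ equals
\[
G_{yv}(I-\Phi_2G_{zv})^{-1}(\Phi_1-\Phi_2)(I-G_{zv}\Phi_1)^{-1}G_{zu}.
\]
\item Cancel the four outer factors. The Smith--McMillan forms of \cite{zhou} can be replaced by linear algebra over the rational functions.
\end{itemize}
The proof above needs none of the first three steps. The fourth shrinks to the injectivity of one real matrix and the surjectivity of another. The loop never has to be solved, because $I-G_{zv}\Phi_1$ cannot raise the dimension of a subspace, whether or not it is invertible. The initial state only translates an affine map, so it requires no separate case.

The rank conditions were used for two purposes. The output $\hat y$ must reveal the part of $\hat v$ that acts on $\hat z$, and $\hat u$ must reach every direction of $\hat z$ that $\hat v$ can reach. Keeping only these requirements gives the following result, whose proof is in the appendix.

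\begin{theorem}
Let A.1) and A.2) hold. Suppose that, for every $i$,
\begin{align}
\nrank\begin{bmatrix}G_{yv}(\lambda,i)\\ G_{zv}(\lambda,i)\end{bmatrix}&=\nrank G_{yv}(\lambda,i), \label{eq:h1}\\
\nrank\begin{bmatrix}G_{zu}(\lambda,i)& G_{zv}(\lambda,i)\end{bmatrix}&=\nrank G_{zu}(\lambda,i). \label{eq:h2}
\end{align}
Then the structure of the NDS is identifiable if and only if, for all $i,j$, the only real $m_{vi}\times m_{zj}$ matrix $X$ satisfying
\begin{equation}
G_{yv}(\lambda,i)\,X\,G_{zu}(\lambda,j)\equiv0
\label{eq:test}
\end{equation}
is $X=0$.
\label{thm:iff}
\end{theorem}

Tests of the type (\ref{eq:test}) appear in \cite{vtc,zhou}. Other necessary and sufficient conditions are given in \cite{zy,zmlh}, and Theorem~\ref{thm:iff} may overlap with their special cases. We include it because one short argument then also covers Theorem~3 and Corollary~2 of \cite{zhou}.

\begin{corollary}
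Let A.1) and A.2) hold.
\begin{itemize}
\item[(a)] If $G_{zv}\equiv0$, the structure is identifiable if and only if (\ref{eq:test}) forces $X=0$ for all $i,j$.
\item[(b)] Suppose that $G_{yv}=\overline G_{yv}G_{zv}$ and $G_{zu}=G_{zv}\overline G_{zu}$, with TFMs $\overline G_{yv}$ of FNCR and $\overline G_{zu}$ of FNRR. Then the structure is identifiable if and only if $G_{zv}(\lambda,i)XG_{zv}(\lambda,j)\equiv0$ forces $X=0$ for all $i,j$.
\end{itemize}
\end{corollary}

\noindent{\bf Proof:} In case (a), (\ref{eq:h1}) and (\ref{eq:h2}) are immediate. In case (b), $\nul G_{yv}=\nul G_{zv}$ and $\range G_{zu}=\range G_{zv}$ at all large real $\lambda$. These equalities pass to the diagonal blocks. They give (\ref{eq:h1}) and (\ref{eq:h2}), and they make (\ref{eq:test}) equivalent to the equation in (b). \finish

\medskip
In \cite{zhou} these two criteria are written as rank tests, which are obtained as follows. The Smith--McMillan forms express $G_{yv}(\lambda,i)$ as an FNCR matrix times a polynomial matrix $V$, and $G_{zu}(\lambda,j)$ as a polynomial matrix $U$ times an FNRR matrix. Thus (\ref{eq:test}) reads $VXU\equiv0$. Its only solution is $X=0$ exactly when the stacked coefficient matrices of $U^T\otimes V$ have full column rank. For (b), use the forms of $G_{zv}(\lambda,i)$ and $G_{zv}(\lambda,j)$ instead.

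\section{An Example}

The test (\ref{eq:test}) alone does not guarantee identifiability. Take one subsystem with one state and two internal inputs $v_1$ and $v_2$,
\[
\delta x=v_2,\qquad z=u-x,\qquad y=v_1+x .
\]
Every SCM $\Phi=\col\{\phi_1,\phi_2\}$ is well-posed, and
\[
G_{yv}=[\,1\;\;\;1/\lambda\,],\qquad G_{zv}=[\,0\;\;-1/\lambda\,],\qquad G_{zu}=1 .
\]
Equation (\ref{eq:test}) is $X_1+X_2/\lambda\equiv0$, which forces $X=0$. Condition (\ref{eq:h2}) holds, but (\ref{eq:h1}) fails. If $\phi_1=1$, then $y=z+x=u$ for every value of $\phi_2$. The structure is therefore not identifiable, and (\ref{eq:h1}) cannot be omitted from Theorem~\ref{thm:iff}.

The example also bears on Corollary~1 in the arXiv version of \cite{zhou}. That corollary asserts, without hypotheses on the TFMs, that identifiability is equivalent to full column rank of the stacked coefficients of $N_{yv}^T\otimes N_{zu}$. Here $N_{yv}$ and $N_{zu}$ are right and left coprime numerators of $G_{yv}$ and $G_{zu}$. In the example, $G_{yv}=[\,1\;\;1\,]\diag\{1,\lambda\}^{-1}$ and $N_{zu}=1$, so the test matrix is $\col\{1,1\}$ and has full column rank. The corollary thus does not hold as stated. The main theorem of \cite{zhou} does not depend on it.

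\section{Concluding Remarks}

Zhou's FNCR/FNRR condition for the structure identifiability of a well-posed NDS has been proved, under its original assumptions, by one subtraction and one dimension count. Under that condition, $m_u+1$ fixed constant inputs suffice to separate any two well-posed SCMs. Under the weaker hypotheses (\ref{eq:h1}) and (\ref{eq:h2}), the same reasoning gives an exact criterion that involves two subsystems at a time.

The matrix pencil tests in Section~IV of \cite{zhou} serve to check the rank conditions from the subsystem parameters. They are separate from the identifiability theorem and have not been revisited. The present argument uses exact responses, and it gives no bound on the sensitivity to measurement noise.

\section*{Appendix: Proof of a Technical Result}

\noindent{\bf Proof of Theorem \ref{thm:iff}:} The $(i,j)$ block of $G_{yv}\Delta G_{zu}$ is the left side of (\ref{eq:test}), with $X$ the $(i,j)$ block of $\Delta$. The stated condition therefore says that $\Delta=0$ is the only real solution of $G_{yv}\Delta G_{zu}\equiv0$.

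At every large real $\lambda$, (\ref{eq:h1}) and (\ref{eq:h2}) give
\[
\nul G_{yv}\subseteq\nul G_{zv},\qquad \range G_{zv}\subseteq W,
\]
where $W=\range G_{zu}$. In particular, (\ref{eq:z}) shows that $\hat z\in W$ whenever $x(0)=0$.

\emph{Sufficiency.} Suppose that, from some $x(0)$, two well-posed networks $\Sigma(\Phi_1)$ and $\Sigma(\Phi_2)$ have equal external outputs for all inputs. By subtracting the responses to the zero input, we may take $x(0)=0$. Put $\Delta=\Phi_1-\Phi_2$, fix a large real $\lambda$, and let
\[
K=\{w\in W:\;G_{yv}\Delta w=0\}.
\]
For each constant input, (\ref{eq:y}) gives $G_{yv}(\hat v_1-\hat v_2)=0$. Hence $\hat z_1-\hat z_2=G_{zv}(\hat v_1-\hat v_2)=0$. It follows that $\hat v_1-\hat v_2=\Delta\hat z_1$, and so $\hat z_1\in K$.

By (\ref{eq:z}), $G_{zu}\hat u=(I-G_{zv}\Phi_1)\hat z_1$. Since $\hat u$ is arbitrary, $W\subseteq(I-G_{zv}\Phi_1)K$. Thus $\dim K\geq\dim W$, and $K=W$. This means that the rational matrix $G_{yv}\Delta G_{zu}$ vanishes at every large real $\lambda$, hence identically. The stated condition now gives $\Phi_1=\Phi_2$.

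\emph{Necessity.} Let $\Delta\neq0$ satisfy $G_{yv}\Delta G_{zu}\equiv0$, and scale it down until $I-\Delta A_{zv}$ is invertible. Compare the well-posed SCMs $\Phi_1=\Delta$ and $\Phi_2=0$, starting from $x(0)=0$. For each constant input and every large real $\lambda$, (\ref{eq:y}) and $\hat z_1\in W$ give
\[
\hat y_1-\hat y_2=G_{yv}\Delta\hat z_1=0 .
\]
By uniqueness of the transform, the two networks have the same step responses. These determine the zero-state response of a linear time invariant system to every input. Hence the structure is not identifiable. \finish

\end{document}
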